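# A noise–stepsize trade-off for smoothed multi-cut stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liang, Monteiro and Zhang introduced multi-cut stochastic approximation methods whose models overestimate the objective in expectation. They asked whether smoothing the maximum of the cuts can reduce this model noise. We determine, up to logarithmic factors, what smoothing can achieve within the following class.

Consider problems in $\mathbb R^n$ with domain diameter at most $D$, stochastic subgradients bounded by $M$, and value errors bounded by $MD$. Let the number of iterations $I$ be large, and let $n_0\le n\le I/\log^2I$ for an absolute constant $n_0$. Weight the cuts as in their framework, and replace the maximum by any convex, translation-equivariant function that is monotone in the convex order. If this function has noise level $\nu$, the worst-case error with prox stepsize $\lambda$ is at least a constant times
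$$\frac{D^2}{\lambda}+\nu+\min\Big\{\frac{\lambda M^2}{I},\ \frac{nM^2D^2}{\nu I},\ MD\Big\}.$$
LogSumExp attains this bound within a factor $O(\log^2I)$ at every temperature $\tau\ge MD$. In particular, the best rate of these models without a prox term is $\tilde\Theta(MD\sqrt{n/I})$. We also show that the original max-one-cut method has the same worst-case error as the one-cut method, up to constants, at every stepsize.

**Keywords.** stochastic approximation, multi-cut method, LogSumExp, convex order, lower complexity bound.

**AMS subject classifications.** 65K05, 68Q25, 90C15, 90C25, 90C60.

## 1 Introduction

We study the stochastic convex composite optimization (SCCO) problem
$$\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\qquad f(x)=\mathbb E[F(x,\xi)],\tag{1}$$
where $h$ and $F(\cdot,\xi)$ are convex. At iteration $j$, a stochastic approximation (SA) method draws an independent sample $\xi_j$, obtains a subgradient $s_j\in\partial F(z_{j-1},\xi_j)$, and forms the cut
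$$\ell_j:=h+a_j,\qquad a_j(u):=F(z_{j-1},\xi_j)+\langle s_j,u-z_{j-1}\rangle .$$
It then combines $\ell_1,\dots,\ell_j$ into a model $\Gamma_j$ and computes
$$z_j\in\operatorname{Argmin}_u\Big\{\Gamma_j(u)+\frac1{2\lambda}\|u-z_0\|^2\Big\}.\tag{2}$$

A fixed average of the cuts, called a one-cut model, lies below $\phi$ in expectation. Their maximum need not. Liang, Monteiro and Zhang [9] showed that some overestimation can be tolerated. For their stochastic cutting plane (S-CP) framework, they proved that the averaged iterate satisfies
$$\mathbb E[\phi(z_I^a)]-\phi_*\le\frac{44\lambda M^2\log(I+1)}{I+1}+\frac{D^2}{2\lambda}+\mathcal N,\qquad \mathcal N:=\big(\mathbb E[\Gamma_I(x_*)]-\phi_*\big)_+ .\tag{3}$$
Here $x_*$ is the solution nearest to $z_0$, $D\ge\|z_0-x_*\|$, and $M^2$ bounds the second moment of the subgradients. Their S-Max1C method takes the maximum of logarithmically many one-cut models and has *model noise* $\mathcal N=\tilde O(1/\sqrt I)$. They ask whether a smooth substitute for the maximum, such as LogSumExp, can lower the order of the noise [9, Section 7].

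Lowering the noise is easy in itself, since a one-cut model has none. What several cuts can offer in return is a smaller first term in (3), which is the penalty for a large stepsize. Indeed, the gains reported in [9, Section 6.1] occur at stepsizes more than 200 times the theoretical one. We therefore ask how much noise must be accepted for a given reduction of that term.

**Literature Review.** With exact cuts, their maximum as the model, and $\lambda=\infty$, iteration (2) is Kelley's method [7]. It can need exponentially many iterations in $n$ [11, Section 3.3.2], and it is usually stabilized by a prox term or a level constraint [8].

In the stochastic setting, the classical lower bound $\Omega(MD/\sqrt I)$ [1, 10] applies to all methods, so it does not distinguish between models. Asi and Duchi [2] and Schaipp, Gower and Taylor [13] study how better models reduce sensitivity to the stepsize. Their models are built from the current sample. For maxima of cuts taken from different samples, we know of no earlier lower bound that relates this sensitivity to the noise.

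Three ideas that we use come from other work. First, maximizing over reweightings of a sample acts as a variance penalty [4], and the functions that we allow in place of the maximum are modeled on law-invariant convex risk measures [5]. Second, the instability of following the leader on linear losses is classical [3]. Third, our upper bound adapts the log-determinant argument of Hazan, Agarwal and Kale [6].

**Contributions.** All results concern the bounded problems of Subsection 2.1 and the weights of S-CP. The lower bounds need $n\ge n_0$, and the first also needs $n\le I/\log^2I$.

1. We prove the lower bound displayed in the abstract for a whole class of smoothings (Theorem 2.1). A smoothing with noise level $\nu$ stabilizes the method no more than a prox term with stepsize of order $nD^2/\nu$.
2. We show that LogSumExp matches this bound up to a factor $O(\log^2I)$ (Theorem 2.2). This improves (3) for large $\lambda$ and gives a convergent stochastic Kelley method with no prox term.
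3. We find the worst-case error of S-Max1C up to constants, for every stepsize and every admissible index set (Theorem 2.4). In particular, the factor $\sqrt{\log I}$ in [9, Theorem 3.1] cannot be removed.

**Organization of the paper.** Section 2 gives the assumptions, the models and the main results. Section 3 constructs a hard instance. Section 4 proves Theorems 2.1 and 2.4, and Section 5 proves Theorem 2.2. Section 6 lists what remains open. Appendix A contains two technical lemmas.

### 1.1 Basic definitions and notation

Norms are Euclidean and logarithms are natural. We write $t_\pm:=\max\{\pm t,0\}$, and $e_k$ is the $k$-th coordinate vector. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $I$ exceeds a sufficiently large absolute constant, and $n_0:=3201$. The symbol $\varepsilon$ denotes a uniform random sign.

For random variables with finitely many values, the *convex order* $X\preceq Y$ means that $\mathbb E[\psi(X)]\le\mathbb E[\psi(Y)]$ for every convex $\psi$. Let $X^\downarrow$ be the decreasing rearrangement of $X$ on $[0,1]$. For $\alpha\in[0,1]$, define
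$$\Lambda_X(\alpha):=\int_0^\alpha X^\downarrow-\alpha\mathbb E[X]=\min_t\{\alpha t+\mathbb E(X-t)_+\}-\alpha\mathbb E[X].\tag{4}$$
The second expression is the formula of [12]. The function $\Lambda_X$ is concave. We use two standard facts.

- **(C1)** $X-\mathbb E[X]\preceq Y-\mathbb E[Y]$ if and only if $\Lambda_X\le\Lambda_Y$ [14, Theorem 3.A.5].
- **(C2)** If $X$ has mean zero and values in $[-a,b]$, and $Y$ has mean zero and values in $\{-a,b\}$, then $0\preceq X\preceq Y$.

## 2 Smoothed Multi-cut Models

We first fix the problem class, then describe the models, and finally state the results.

### 2.1 Assumptions on the SCCO problem

Let $\mathcal P$ be the class of instances of (1), together with a starting point $z_0$, that satisfy the following conditions.

- **(A1)** The functions $f$ and $h$ are proper, closed and convex. Moreover, $z_0\in\operatorname{dom}h\subseteq\operatorname{dom}f$, and $\operatorname{dom}h$ has diameter at most $D$.
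- **(A2)** Almost surely, $F(\cdot,\xi)$ is convex on $\operatorname{dom}h$, and the subgradients returned by the oracle have norm at most $M$.
- **(A3)** Almost surely, $|F(x,\xi)-f(x)|\le MD$ for all $x\in\operatorname{dom}h$.

These conditions imply those of [9], so our lower bounds also hold under the assumptions made there. Since $F(u,\xi_i)-2MD\le a_i(u)\le F(u,\xi_i)$ on $\operatorname{dom}h$, they give
$$\phi-3MD\le\ell_i\le\phi+MD\quad\text{on }\operatorname{dom}h.\tag{5}$$

### 2.2 Models and aggregators

We use the weights of S-CP:
$$\beta:=\frac{I+1-\log(I+1)}{I+1+\log(I+1)},\qquad\theta:=1-\beta,\qquad w_1^j:=\beta^{j-1},\qquad w_i^j:=\theta\beta^{j-i}\quad(2\le i\le j).$$
They satisfy $\sum_iw_i^j=1$. By Lemma A.1,
$$\frac{\log I}{I}\le\theta\le\frac{3\log I}{I},\qquad\beta^{I/2}\le\frac2I,\qquad \max_i w_i^j\le\theta\ \text{ for }j\ge I/2.\tag{6}$$

Every method below performs (2) for $j=1,\dots,I$ and returns $z_I^a:=\sum_jw_j^Iz_j$. We allow $\lambda=\infty$, and ties may be broken by any measurable rule that uses the samples drawn so far. The *worst-case error* of a method is
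$$\mathcal E:=\sup_{\mathcal P}\big(\mathbb E[\phi(z_I^a)]-\phi_*\big).$$
The only result that we import from [9] is the following consequence of its Propositions 2.1 and 2.2. The bound (3) holds whenever $\lambda<\infty$ and the models are proper, closed and convex, with
$$\Gamma_1\ge\ell_1,\qquad\Gamma_j\ge\beta\Gamma_{j-1}+\theta\ell_j\quad(j\ge2).\tag{7}$$

An *aggregator* is a real function $\mathcal R$ of random variables with finitely many values such that:

- **(R1)** $\mathcal R(0)=0$ and $\mathcal R(X+t)=\mathcal R(X)+t$ for all $t\in\mathbb R$;
- **(R2)** $\mathcal R$ is convex on the random variables of each finite probability space;
- **(R3)** $\mathcal R(X)\le\mathcal R(Y)$ whenever $X\preceq Y$.

Let $X_j(u)$ be the random variable on $\{1,\dots,j\}$ that equals $a_i(u)$ with probability $w_i^j$. The model and the *noise level* of $\mathcal R$ are
$$\Gamma_j(u):=h(u)+\mathcal R(X_j(u)),\qquad\nu:=\mathcal R(MD\varepsilon/4)\ge0.\tag{8}$$
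Lemma 4.1 shows that $\nu\le\sup_{\mathcal P}\mathcal N$. Hence any guarantee on the model noise also bounds $\nu$.

The mean and the maximum are aggregators, and they give the schemes (S1) and (S2) of [9]. Other examples are the conditional value-at-risk and the mean plus a multiple of the standard deviation. So is LogSumExp,
$$\mathcal R_\tau(X):=\tau\log\mathbb E[e^{X/\tau}].$$
Its noise level is $\tau\log\cosh(MD/(4\tau))$, which is of order $M^2D^2/\tau$ when $\tau\ge MD$.

The S-Max1C model is not of the form (8). Given $\{1\}\subseteq B\subseteq\{1,\dots,\lfloor I/2\rfloor\}$, it is
$$\Gamma_j:=\max_{k\in B,\,k\le j}L_k^j,\qquad L_k^j:=\beta^{j-k}\ell_k+\theta\sum_{i=k+1}^j\beta^{j-i}\ell_i .$$
It satisfies (7), because $L_k^j=\beta L_k^{j-1}+\theta\ell_j$ for $k<j$.

### 2.3 Main results

**Theorem 2.1.** *Let $n_0\le n\le I/\log^2I$. For every aggregator with noise level $\nu$ and every $\lambda\in(0,\infty]$,*
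$$\mathcal E\ge c\left(\frac{D^2}{\lambda}+\nu+\min\Big\{\frac{\lambda M^2}{I},\ \frac{nM^2D^2}{\nu I},\ MD\Big\}\right),\tag{9}$$
*where the second entry of the minimum is $\infty$ if $\nu=0$.*

**Theorem 2.2.** *Let $n\ge1$, $\tau\ge MD$ and $\lambda\in(0,\infty]$. The models of $\mathcal R_\tau$ satisfy (7). On every instance in $\mathcal P$ they have $\mathcal N\le M^2D^2/(2\tau)$, and*
$$\mathbb E[\phi(z_I^a)]-\phi_*\le\frac{D^2}{2\lambda}+\mathcal N+C\min\Big\{\frac{\lambda M^2\log I}{I},\ \frac{n\tau\log^2I}{I},\ MD\Big\}.\tag{10}$$

Three remarks are in order. First, $\tau$ is of order $M^2D^2/\nu$, so (10) matches (9) within a factor $O(\log^2I)$. Second, the two theorems answer the question of [9] for models of the form (8). Smoothing can reduce the noise to any order, but the stabilizing effect of the cuts falls in the same proportion. Third, exact oracles have $\mathcal N=0$. With $\tau=MD$, the smoothed Kelley method then has error $O(nMD\log^2I/I)$.

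**Corollary 2.3.** *Let $n_0\le n\le I/\log^2I$.*

*a) For $\lambda=\infty$, the infimum of $\mathcal E$ over all aggregators lies between $cMD\sqrt{n/I}$ and $CMD\sqrt{n/I}\,\log I$.*

*b) If an aggregator achieves $\mathcal E\le KMD/\sqrt I$ with $K\le c\sqrt n$, then its stepsize is within a factor $CK$ of $D\sqrt I/M$.*

**Proof.** For a), minimize (9) over $\nu$, and take $\tau=MD\sqrt{I/n}/\log I$ in (10).

For b), each summand in (9) is at most $C_1KMD/\sqrt I$ for an absolute constant $C_1$. The bound on $\nu$ gives $nM^2D^2/(\nu I)\ge nMD/(C_1K\sqrt I)$. If $K<\sqrt n/C_1$, this quantity and $MD$ both exceed $C_1KMD/\sqrt I$. Hence both $\lambda M^2/I$ and $D^2/\lambda$ are at most $C_1KMD/\sqrt I$. ∎

Thus an aggregator can keep the dimension-free rate of [9] only with the stepsize tuning that the one-cut method already needs.

**Theorem 2.4.** *Let $n\ge n_0$. For every admissible $B$ and every $\lambda\in(0,\infty]$, the worst-case error of S-Max1C lies between two constant multiples of*
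$$\frac{D^2}{\lambda}+\min\Big\{\frac{\lambda M^2\log I}{I},\ MD\Big\}.$$
*The lower bound holds for all closed convex models that lie between the minimum and the maximum of $\{L_k^j:k\in B,\,k\le j\}$.*

This expression does not depend on $B$, and its minimum over $\lambda$ is of order $MD\sqrt{\log I/I}$. The last assertion covers LogSumExp applied to the one-cut models of S-Max1C.

## 3 A Hard Instance

This section builds an instance that defeats every method whose iterates nearly minimize the one-cut model. The instance has a variable $y$ in a simplex and a scalar variable $p$. Random slopes keep $y$ away from the center of the simplex. Averaging could hide these oscillations, but they push $p$ in a fixed wrong direction.

Let $n\ge n_0$, and set
$$m:=n-1,\qquad\eta:=1/1600,\qquad\delta:=\eta/8,\qquad S:=MD/16.$$
Fix $r\in(0,1/144]$, and let $Y$ be the unit simplex of $\mathbb R^m$. We identify $(y,p)\in Y\times[0,1]$ with the point $\frac{rD}2(y,p)\in\mathbb R^n$. Let $h$ be the indicator of this set, whose diameter is at most $rD$. Let $z_0$ be any point of it.

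A sample is $\xi=(\chi,\zeta,J)$. Here $\chi$ is uniform on $\{0,1\}$, $\zeta\in[-1,1]$ has mean zero, and $J$ is uniform on $\{1,\dots,m\}$ and independent of $(\chi,\zeta)$. The law of $\zeta$ given $\chi$ will be chosen in Section 4. Define
$$F(y,p;\xi):=S\left[\zeta+r\chi\left(\frac{\|y\|^2}{1+p}+\eta p-\frac{\langle e_J,y\rangle}4\right)\right].\tag{11}$$
This function is convex. Its gradient in $\mathbb R^n$ has norm at most $6S/D\le M$, and $|F|\le2S$. Hence the instance belongs to $\mathcal P$.

Since $\|y\|^2/(1+p)\ge(1-p)/m$ and $m\ge2/\eta$, comparison with the point $(\mathbf 1/m,0)$ gives
$$\phi(y,p)-\phi_*\ge Sr\eta p/4.\tag{12}$$

Write $z_j=(y_j,p_j)$. The cuts are
$$a_i(y,p)=S\big[\zeta_i+r\langle g_i,y\rangle+rb_i(p)\big],$$
where $g_i:=g_i^+-g_i^-$ and
$$g_i^+:=\frac{2\chi_iy_{i-1}}{1+p_{i-1}},\qquad g_i^-:=\frac{\chi_ie_{J_i}}4,\qquad b_i(p):=\chi_i\left(\eta p-\frac{(1+p)\|y_{i-1}\|^2}{(1+p_{i-1})^2}\right).$$
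On the domain, both $|b_i(p)|$ and $|\langle g_i,y\rangle+b_i(p)|$ are at most $3$. Let $q_i\in[-1,\eta]$ be the slope of $b_i$.

A bar denotes the average with weights $w_i^j$, as in $\bar g_j:=\sum_iw_i^jg_i$. The quantities
$$\Delta_j:=\langle\bar g_j,y_j\rangle-\min_k\bar g_{j,k}\in[0,9/4],\qquad\Delta_j':=(\bar q_j)_-(1-p_j)\in[0,1]$$
measure how far $z_j$ is from minimizing the one-cut model $L_1^j$. Moving $y_j$ to the best vertex lowers $L_1^j$ by $Sr\Delta_j$. If $\bar q_j<0$, moving $p_j$ to $1$ lowers it by $Sr\Delta_j'$. Finally, the prox term satisfies
$$0\le\frac{\|u-z_0\|^2}{2\lambda}\le Sr\kappa\quad\text{on }\operatorname{dom}h,\qquad\kappa:=\frac{8rD}{\lambda M}.\tag{13}$$

**Proposition 3.1.** *Suppose that each $z_j$ is a feasible point determined by $\xi_1,\dots,\xi_j$, and that*
$$\mathbb E[\Delta_j]\le\delta\theta+12\beta^{j-I/2},\qquad\mathbb E[\Delta_j']\le\delta+12\beta^{j-I/2}\qquad(1\le j\le I).\tag{14}$$
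*Then $\mathbb E[\phi(z_I^a)]-\phi_*\ge crMD$.*

**Proof.** Let $\Pi$ be the orthogonal projection onto the vectors with zero sum. Set $H_j:=\Pi\bar g_j$ and $d_j:=-\min_kH_{j,k}\ge0$. Then
$$H_{j+1}=\beta H_j+\theta\Pi g_{j+1},\qquad\langle H_j,y_j\rangle=\Delta_j-d_j.$$

The vector $H_j+w_j^j\Pi g_j^-$ has zero sum and is independent of $J_j$. Its $J_j$-th coordinate therefore has mean zero. Since $w_j^j\ge\theta$,
$$\beta\,\mathbb E[d_j]\ge-\beta\,\mathbb E[H_{j,J_j}]=\frac{\beta w_j^j}{8}\Big(1-\frac1m\Big)\ge\frac{3\theta}{32}.\tag{15}$$

Conditionally on $\xi_1,\dots,\xi_j$, the mean of $2\langle H_j,g_{j+1}\rangle$ is
$$\frac{2(\Delta_j-d_j)}{1+p_j}\le2\Delta_j-d_j .$$
Because $y_j\ge0$, the conditional mean of $\|g_{j+1}\|^2$ is at most $2\|y_j\|^2+1/32$. Combining these facts with (14), (15) and $\delta\le1/64$ gives
$$\mathbb E\|H_{j+1}\|^2\le\beta^2\,\mathbb E\|H_j\|^2+24\theta\beta^{j-I/2}+2\theta^2\Big(\mathbb E\|y_j\|^2-\frac1{64}\Big).$$
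We iterate this inequality up to an index $t$, and use $\|H_t\|^2\ge0$ and $\|H_1\|^2\le6$. After division by $2\theta$, we obtain
$$\theta\sum_{j=1}^{t-1}\beta^{2(t-1-j)}\mathbb E\|y_j\|^2\ge\frac{1-\beta^{2(t-1)}}{64(1+\beta)}-\frac{3\beta^{2(t-1)}}{\theta}-\frac{12\beta^{t-1-I/2}}{\theta}.\tag{16}$$

Let $W:=\{t\le I:\beta^{I-t}\ge1/2\}$. For $t\in W$, (6) gives $\beta^{t-I/2}\le4/I$. The right side of (16) is then at least $1/128-C/\log I\ge1/200$.

Since $w_{j+1}^t\ge\theta\beta^{2(t-1-j)}$ and $q_i\le\chi_i(\eta-\|y_{i-1}\|^2/4)$, it follows that
$$\mathbb E[\bar q_t]\le\frac12\Big(\eta-\frac1{800}\Big)=-\frac\eta2\qquad(t\in W).$$
Using $(\bar q_t)_-\le1$ and (14), we get
$$\mathbb E[p_t]\ge\mathbb E[(\bar q_t)_-p_t]=\mathbb E[(\bar q_t)_-]-\mathbb E[\Delta_t']\ge\frac\eta2-\delta-\frac{48}I\ge\frac\eta4 .$$
The indices in $W$ have total weight $1-\beta^{|W|}\ge1/2$ in $z_I^a$, and every $p_j$ is nonnegative. Hence the $p$-coordinate of $z_I^a$ has mean at least $\eta/8$. The claim follows from (12). ∎

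## 4 Proofs of Theorems 2.1 and 2.4

The first lemma gives the first two terms of (9) and relates $\nu$ to the model noise.

**Lemma 4.1.** *Every aggregator satisfies $\mathcal E\ge c(\nu+D^2/\lambda)$ and $\sup_{\mathcal P}\mathcal N\ge\nu$.*

**Proof.** Let $\gamma:=\nu/D+D/(8\lambda)$. If $\gamma=0$, there is nothing to prove. Otherwise, identify $[0,D]$ with a segment of $\mathbb R^n$. Let $h(x)=-\gamma x$ on this segment and $h=\infty$ elsewhere. Take $z_0=0$ and $F(x,\xi)=M\xi x$, where $\xi$ is a uniform sign. Then $x_*=D$ and $\phi(x)-\phi_*=\gamma(D-x)$.

For $j\ge I/2$, the average $\bar\xi_j$ is symmetric and has variance at most $\theta$. Hence $|\bar\xi_j|\le1/2$ with probability at least $1/2$, and $0\le\bar\xi_j\le1/2$ with probability at least $1/4$.

When $|\bar\xi_j|\le1/2$, (C2) gives $Mx\varepsilon/2\preceq X_j(x)-Mx\bar\xi_j$. By (R1)–(R3),
$$\mathcal R(X_j(x))-Mx\bar\xi_j\ge\mathcal R(Mx\varepsilon/2)\ge2\nu x/D\qquad(x\ge D/2).\tag{17}$$
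If also $\bar\xi_j\ge0$, the objective of (2) at any $x\ge D/2$ is at least
$$x\big(-\gamma+2\nu/D+D/(4\lambda)\big)=\gamma x>0.$$
Its value at $0$ is $0$, so $z_j<D/2$. The indices $j\ge I/2$ carry at least half of the weight in $z_I^a$. Therefore $\mathcal E\ge\gamma D/16$.

The left side of (17) is always nonnegative, by (C2). Taking its expectation with $j=I$ and $x=D$ gives $\mathcal N\ge\nu$. ∎

The next lemma is the only property of aggregators needed for the third term of (9). When the extreme values carry enough weight, an aggregator with small noise level varies almost as the mean does. We write $\mu:=\nu/S$.

**Lemma 4.2.** *Let $X$ and $X'$ take finitely many values in $[-1,1]$. Suppose that each of them takes each of the values $1$ and $-1$ with probability at least $1/8$, and that*
$$\omega:=\sup_t\big|\mathbb E(X'-t)_+-\mathbb E(X-t)_+\big|\le1/64 .$$
*Then*
$$\mathcal R(SX')-\mathcal R(SX)\le S\big(\mathbb E[X']-\mathbb E[X]+64\mu\omega\big).$$

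**Proof.** We have $|\mathbb E[X]|\le3/4$. Taking $t=-1$ shows that $|\mathbb E[X']-\mathbb E[X]|\le\omega$.

For $\alpha\le1/8$, we have $\Lambda_X(\alpha)=\alpha(1-\mathbb E[X])$. For $\alpha\ge7/8$, we have $\Lambda_X(\alpha)=(1-\alpha)(1+\mathbb E[X])$. The same formulas hold for $X'$, so $\Lambda_{X'}\le(1+4\omega)\Lambda_X$ on these two intervals. Between them, concavity gives $\Lambda_X\ge1/32$, and (4) gives $\Lambda_{X'}\le\Lambda_X+2\omega$. Thus $\Lambda_{X'}\le(1+64\omega)\Lambda_X$ on $[0,1]$.

Let $U$ and $U'$ be the centered versions of $SX$ and $SX'$. By (C1),
$$U'\preceq(1+64\omega)U=(1-64\omega)U+64\omega\,(2U).$$
By (C2), $\mathcal R(U)\ge0$ and $\mathcal R(2U)\le\mathcal R(4S\varepsilon)=\nu$. Hence (R2) and (R3) give $\mathcal R(U')\le\mathcal R(U)+64\omega\nu$. The claim follows from (R1). ∎

**Proposition 4.3.** *There is an absolute constant $c_1>0$ with the following property. If $n_0\le n\le I/\log^2I$ and $\mu\le c_1^2\sqrt{n/I}$, then*
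$$\mathcal E\ge c\min\{\lambda M^2\theta,\ n\theta M^2D^2/\nu,\ MD\}.$$

**Proof.** We use (11) with the following value noise. Given $\chi=0$, $\zeta$ is a uniform sign. Given $\chi=1$, $\zeta$ is uniform on $(-1/2,1/2)$. The function $T(t):=\mathbb P(\zeta>t\mid\chi=1)$ is then $1$-Lipschitz. Set
$$\rho:=c_1\min\{1,n\theta/\mu\},\qquad r:=\min\{\rho,\ c_1\lambda M\theta/D\},$$
where $c_1\le1/144$ is chosen at the end. The constants $C$ in this proof do not depend on $c_1$. The hypotheses and (6) give
$$\mu\log I\le c_1^2,\qquad\theta\le\rho,\qquad\frac{\mu\rho}n\le c_1\theta,\qquad\frac{\mu\log I}{\rho}\le c_1,\qquad\kappa\le8c_1\theta.\tag{18}$$

By Proposition 3.1, it suffices to prove (14). It holds trivially for $j<I/2$. Fix $j\ge I/2$. By Lemma A.2, the following statements hold together with probability at least $1-I^{-2}$.

- (i) The indices with $\zeta_i=1$ have total weight at least $1/8$, and so do those with $\zeta_i=-1$.
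- (ii) $\bar g^-_{j,k}\le25/n$ for all $k$.
- (iii) For both signs, all $k$ and all $t\in\mathbb R$,
$$\Big|\sum_iw_i^jg^\pm_{i,k}\big(\mathbf 1\{\zeta_i>t\}-T(t)\big)\Big|\le2\rho\,\bar g^\pm_{j,k}+\frac{2\theta\log I}{\rho}.$$

We work on this event. Let $z'$ be feasible, and put $X:=X_j(z_j)/S$ and $X':=X_j(z')/S$. Both take values in $[-1,1]$, and both equal $\zeta_i$ whenever $\chi_i=0$. By (i), Lemma 4.2 applies if $\omega\le1/64$. Together with the optimality of $z_j$ and (13), it gives
$$\frac{L_1^j(z_j)-L_1^j(z')}{Sr}\le\frac{64\mu\omega}{r}+\kappa.\tag{19}$$

*The variable $p$.* Take $z'=(y_j,1)$. Then $\omega\le r$, so (19) gives $\Delta_j'\le64\mu+\kappa\le Cc_1$.

*The variable $y$.* Take $z'=(e_l,p_j)$, where $l$ minimizes $\bar g_{j,l}$. Then $\omega\le9r/4\le1/64$, and the left side of (19) is $\Delta_j$. We need a sharper bound on $\omega$.

For $y\in Y$ and $t\in\mathbb R$, define
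$$Z(y,t):=\frac1r\sum_iw_i^j\Big[\big(\zeta_i+rb_i(p_j)+r\langle g_i,y\rangle-t\big)_+-\big(\zeta_i+rb_i(p_j)-t\big)_+\Big].$$
Then $\omega/r=\sup_t|Z(y_j,t)-Z(e_l,t)|$. The $i$-th bracket equals $r\vartheta_i\langle g_i,y\rangle$ for a number $\vartheta_i$ satisfying
$$\mathbf 1\{\zeta_i>t+3r\}\le\vartheta_i\le\mathbf 1\{\zeta_i>t-3r\}.$$
The vectors $g_i^+$, $g_i^-$ and $y$ are nonnegative. We may therefore apply (iii) at $t\pm3r$, multiply by the $k$-th coordinate of $y$, and sum over $k$. Since $r\le\rho$, this yields
$$\big|Z(y,t)-T(t)\langle\bar g_j,y\rangle\big|\le5\rho\langle\bar g_j^++\bar g_j^-,y\rangle+\frac{4\theta\log I}\rho .$$

The coordinates of $\bar g_j$ sum to at most $2$, so $\bar g_{j,l}\le2/m$. By (ii), for $y\in\{y_j,e_l\}$,
$$\langle\bar g_j^++\bar g_j^-,y\rangle=\langle\bar g_j,y\rangle+2\langle\bar g_j^-,y\rangle\le\Delta_j+54/n .$$
This is where the dimension enters. It follows that $\omega/r\le C(\Delta_j+\rho/n+\theta\log I/\rho)$. Now (18) and (19) give
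$$\Delta_j\le C\mu\Delta_j+Cc_1\theta .$$

For a sufficiently small absolute constant $c_1$, we conclude that $\Delta_j\le\delta\theta/2$ and $\Delta_j'\le\delta/2$ on the event. Its complement contributes at most $3I^{-2}\le\delta\theta/2$ to each expectation. This proves (14). ∎

**Proof of Theorem 2.1.** Lemma 4.1 gives the first two terms of (9). If $\mu\le c_1^2\sqrt{n/I}$, Proposition 4.3 gives the third, since $\theta\ge1/I$. Otherwise $nM^2D^2/(\nu I)\le C\nu$, and the third term is dominated by the second. ∎

**Proof of Theorem 2.4.** Both bounds rest on the identity
$$L_k^j-L_1^j=\beta^{j-k}(\ell_k-L_1^k)\quad\text{on }\operatorname{dom}h,\tag{20}$$
in which $\beta^{j-k}\le\beta^{j-I/2}$ for $k\in B$.

*Lower bound.* Use (11) with $\zeta\equiv0$ and $r=(\delta/8)\min\{1,\lambda M\theta/D\}$. Then $|a_i|\le3Sr$ on the domain and $\kappa\le\delta\theta$. By (20), every model covered by the theorem satisfies $|\Gamma_j-L_1^j|\le6Sr\beta^{j-I/2}$ on the domain. The optimality of $z_j$ and (13) give
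$$\max\{\Delta_j,\Delta_j'\}\le12\beta^{j-I/2}+\kappa .$$
Hence Proposition 3.1 yields $\mathcal E\ge c\min\{\lambda M^2\theta,MD\}$.

For the term $D^2/\lambda$, let $\lambda<\infty$. Take $F\equiv0$, $z_0=0$, and $h(x)=-Dx/(2\lambda)$ on $[0,D]$. Every iterate equals $D/2$, and the error is $D^2/(4\lambda)$.

*Upper bound.* We have $\mathbb E[L_1^I(x_*)]\le\phi_*$. Hence (5), (6) and (20) give
$$\mathcal N\le8MD/I\le4(D^2/\lambda+\lambda M^2/I^2).$$
By (3), $\mathcal E\le C(D^2/\lambda+\lambda M^2\log I/I)$. Moreover, $\Gamma_j$ inherits the bounds (5), so
$$\phi(z_j)\le\Gamma_j(z_j)+3MD\le\Gamma_j(x_*)+\frac{D^2}{2\lambda}+3MD\le\phi_*+\frac{D^2}{2\lambda}+4MD.\tag{21}$$
These two estimates prove the upper bound. ∎

## 5 Proof of Theorem 2.2

Write $\Gamma_j=h+R_j$, where $R_j:=\tau\log\sum_iw_i^je^{a_i/\tau}$. Concavity of the logarithm gives
$$R_j=\tau\log\big(\beta e^{R_{j-1}/\tau}+\theta e^{a_j/\tau}\big)\ge\beta R_{j-1}+\theta a_j ,$$
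which is (7). Since $a_i(x_*)\le F(x_*,\xi_i)$, Jensen's inequality, (A3) and Hoeffding's lemma give
$$\mathbb E[R_I(x_*)]\le\tau\log\mathbb E\big[e^{F(x_*,\xi)/\tau}\big]\le f(x_*)+\frac{M^2D^2}{2\tau}.$$
This bounds $\mathcal N$.

The first entry of the minimum in (10) now follows from (3). The third follows from (21), which holds for these models as well. For the second entry, we use the curvature of $R_j$ in place of the curvature of the prox term.

Let $\bar s_j$ and $\Sigma_j$ be the mean and covariance of $s_1,\dots,s_j$ under the weights $w_i^j$. With $v_j:=s_j-\bar s_{j-1}$, we have
$$\bar s_j=\bar s_{j-1}+\theta v_j,\qquad\Sigma_j=\beta\Sigma_{j-1}+\beta\theta v_jv_j^\top .$$
Let $V_j$ be the optimal value of (2), and define
$$\tau':=e^4\tau,\qquad A_j:=\Sigma_j+\Big(\frac{\theta\tau}D\Big)^2\mathrm{Id},\qquad P_j:=f(z_j)-\langle\bar s_j,z_j-z_0\rangle+\frac{2\tau'}\beta\log\det A_j .$$
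The variables $N_j:=F(z_{j-1},\xi_j)-f(z_{j-1})$ have mean zero.

**Lemma 5.1.** *For $2\le j\le I$,*
$$V_j\ge\beta V_{j-1}+\theta\big[\phi(z_j)+N_j-(P_j-P_{j-1})-Cn\tau\theta\big].$$

**Proof.** The matrix $\tau\nabla^2R_{j-1}(u)$ is the covariance of the $s_i$ under the weights $w_i^{j-1}e^{(a_i(u)-R_{j-1}(u))/\tau}$. On $\operatorname{dom}h$ these weights are at least $e^{-4}w_i^{j-1}$, by (5) and $\tau\ge MD$. A variance is a minimum of mean squared deviations, so $\nabla^2R_{j-1}-\Sigma_{j-1}/\tau'$ is positive semidefinite on $\operatorname{dom}h$.

Let $d:=z_j-z_{j-1}$. By (7), the nonnegativity of the prox term, and the optimality of $z_{j-1}$,
$$V_j\ge\beta V_{j-1}+\frac{\beta\,d^\top\Sigma_{j-1}d}{2\tau'}+\theta\big[f(z_{j-1})+N_j+h(z_j)+\langle\bar s_{j-1},d\rangle+\langle v_j,d\rangle\big].\tag{22}$$

Since $\|\bar s_j-\bar s_{j-1}\|\le2\theta M$,
$$\langle\bar s_{j-1},d\rangle\ge\langle\bar s_j,z_j-z_0\rangle-\langle\bar s_{j-1},z_{j-1}-z_0\rangle-2\theta MD.\tag{23}$$

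Next, $\|d\|\le D$ and $|\langle v_j,d\rangle|\le2\tau$ imply
$$\beta\,d^\top\Sigma_{j-1}d\ge d^\top A_jd-2\theta\tau|\langle v_j,d\rangle|-\theta^2\tau^2 .$$
Therefore
$$\frac{\beta\,d^\top\Sigma_{j-1}d}{2\tau'}+\theta\langle v_j,d\rangle\ge\frac{d^\top A_jd}{2\tau'}-2\theta|\langle v_j,d\rangle|-\theta^2\tau\ge-2\tau'\theta^2v_j^\top A_j^{-1}v_j-\theta^2\tau.\tag{24}$$

Finally, $A_j-\beta\theta v_jv_j^\top-\beta A_{j-1}$ is positive semidefinite. The determinant lemma and the inequality $t\le-\log(1-t)$ give
$$\beta\theta\,v_j^\top A_j^{-1}v_j\le\log\frac{\det A_j}{\det(A_j-\beta\theta v_jv_j^\top)}\le\log\frac{\det A_j}{\det A_{j-1}}+2n\theta,\tag{25}$$
where we used $\log(1/\beta)\le2\theta$. Substituting (23)–(25) into (22) proves the lemma. ∎

We can now finish the proof of the theorem. The eigenvalues of $\Sigma_j$ lie in $[0,M^2]$, so
$$\max_jP_j-\min_jP_j\le3MD+4n\tau'\log(1+\theta^{-2})\le Cn\tau\log I .$$
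The weights $w_2^I,\dots,w_I^I$ increase to $\theta$. Summation by parts therefore gives
$$\sum_{j=2}^Iw_j^I(P_j-P_{j-1})\le\theta\big(P_I-\min_jP_j\big)\le Cn\tau\theta\log I .$$
Also, $V_1\ge\phi(z_1)-3MD$ by (5), and $w_1^I\le\theta$. Iterating Lemma 5.1, taking expectations, and using the convexity of $\phi$, we obtain
$$\mathbb E[\phi(z_I^a)]\le\mathbb E[V_I]+Cn\tau\theta\log I .$$
Since $V_I\le\Gamma_I(x_*)+D^2/(2\lambda)$, the second entry of (10) follows from (6). ∎

## 6 Concluding Remarks

Among aggregators, the noise level and the protection against large stepsizes are inversely related, and LogSumExp is nearly optimal at every temperature $\tau\ge MD$. S-Max1C behaves like the low-noise end of this trade-off. On $\mathcal P$ its noise is only $O(MD/I)$, and its worst-case sensitivity to the stepsize is that of the one-cut method.

Several questions remain open.

- The bounds (9) and (10) differ by a factor of up to $\log^2I$.
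- Theorem 2.1 concerns models that depend on the cuts only through their weighted distribution. Neither it nor Theorem 2.4 covers arbitrary groupings of cuts, such as a maximum of many batch averages.
- Theorem 2.2 needs bounded data and stores all cuts, whereas [9] needs only second moments and logarithmic storage. We have not proved a matching upper bound under those weaker requirements.

The constants in our lower bounds, including the required size of $I$, are far from optimized. The results therefore do not contradict the gains observed in [9] for $I\le1000$.

## A Technical Results

**Lemma A.1.** *The relations (6) hold for all sufficiently large $I$.*

**Proof.** Let $t:=\log(I+1)/(I+1)$. The identity $\theta=2t/(1+t)$ gives the first relation. Since $\log\beta=\log\frac{1-t}{1+t}\le-2t$, we have $\beta^{(I+1)/2}\le1/(I+1)$. Together with $\beta\ge1/2$, this gives the second relation. For $j\ge I/2$, it follows that $w_1^j\le4/I\le\theta$. The other weights are at most $\theta$ by definition. ∎

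**Lemma A.2.** *Consider the instance in the proof of Proposition 4.3. Let $n\le I/\log^2I$, $j\ge I/2$ and $\rho\ge\theta$. Then statements (i)–(iii) hold together with probability at least $1-I^{-2}$.*

**Proof.** Write $w_i=w_i^j$, so that $w_i\le\theta$ and $\sum_iw_i^2\le\theta$.

(i) Each of the two total weights has mean $1/4$. By Hoeffding's inequality, each is below $1/8$ with probability at most $e^{-1/(32\theta)}$.

(ii) The variable $\bar g^-_{j,k}/\theta$ is a sum of independent terms in $[0,1]$, with total mean $1/(8m\theta)$. Since $e^x\le1+2x$ on $[0,1]$, its exponential has mean at most $e^{1/(4m\theta)}$. By Markov's inequality and (6),
$$\bar g^-_{j,k}\le\frac1{4m}+8\theta\log I\le\frac{25}n$$
except with probability $I^{-8}$.

(iii) Fix a sign, $k$ and $t$. Let $u_i:=w_ig^\pm_{i,k}\in[0,2\theta]$ and
$$U:=\sum_iu_i\big(\mathbf 1\{\zeta_i>t\}-T(t)\big).$$
The number $u_i$ is determined by $\xi_1,\dots,\xi_{i-1},\chi_i,J_i$, and it vanishes unless $\chi_i=1$. Applying Hoeffding's lemma conditionally, one term at a time, gives
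$$\mathbb E\exp\Big(xU-\frac{x^2}8\sum_iu_i^2\Big)\le1\qquad(x\in\mathbb R).$$
Take $x=\pm4\rho/\theta$ and use $\sum_iu_i^2\le2\theta\bar g^\pm_{j,k}$. Markov's inequality then shows that
$$|U|\le\rho\,\bar g^\pm_{j,k}+\frac{2\theta\log I}\rho$$
except with probability $2I^{-8}$.

Apply this bound on the grid of mesh $1/I\le\rho$ in $[-1/2,1/2]$. The indicators are monotone in $t$ and $T$ is $1$-Lipschitz. Passing from the grid to the whole interval therefore adds at most $\rho\,\bar g^\pm_{j,k}$. Outside the interval, $U=0$.

The total failure probability is at most
$$2e^{-1/(32\theta)}+mI^{-8}+4m(I+1)I^{-8}\le I^{-2}.$$
∎
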